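# Horizon-Independent Small-Loss Regret in Bandit Convex Optimization and Applications to Two-Point and Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove small-loss regret bounds for bandit convex optimization, where the learner sees one loss value per round and no subgradient. The losses are arbitrary Lipschitz convex functions with values in $[0,1]$ on a convex body in $\mathbb R^d$. If the comparator has cumulative loss $L$, our algorithm has expected regret $O(d^2\sqrt L\log(2+L)+\mathrm{poly}(d))$, with no dependence on the horizon $T$. In particular, its total regret over infinitely many rounds is polynomial in $d$ when the losses have a common zero. The same algorithm has regret $\widetilde O(d^{3/2}\sqrt L+\mathrm{poly}(d))$ when factors of $\log T$ are allowed. This replaces $T$ by $L$ in the worst-case rate of Bakhtiari et al. (2026). The algorithm knows neither $L$ nor $T$, and it uses one singular value decomposition and one projection per round. With two values per round, both bounds hold for the loss measured from the per-round minima, for which Sakaue (2026) obtained horizon-independent regret using subgradients. We also bound the regret for a fixed function in terms of the total magnitude of the observation noise.

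## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point $x_t$ in a convex body $\mathcal K\subset\mathbb R^d$ and is told only the number $f_t(x_t)$. The convex loss $f_t$ may change arbitrarily between rounds. For a comparator $u\in\mathcal K$, write

$$
R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
L_T(u)=\sum_{t=1}^Tf_t(u),\qquad
\Delta_T(u)=\sum_{t=1}^T\Big(f_t(u)-\min_{\mathcal K}f_t\Big)
$$

for the *regret*, the *comparator loss* and the *shifted comparator loss*.

Worst-case regret grows as $\sqrt T$. A *small-loss bound* improves on this when some comparator performs well. When subgradients are observed, Sakaue (2026) showed that such a bound needs neither smoothness nor any dependence on $T$. On the unit ball, his algorithm has regret $O(\sqrt d+d^{1/4}\sqrt{\Delta_T(u)})$.

We ask whether this remains possible with loss values alone. The difficulty is that a bandit learner must perturb its decisions in order to learn. For its total regret to stay bounded, the perturbations must shrink to zero in every direction where the losses have kinks. The variance of its gradient estimates then diverges in those directions. Meanwhile, large losses may still arrive, and the best comparator may still move.

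### 1.1 Contributions

We answer the question affirmatively. Let $\varrho\in[1,d]$ be the roundness of $\mathcal K$ defined in Section 2.1; it equals $1$ for a ball. Put

$$
W_T=d^3\min\{d,\log(2dT)\},\qquad
\mathcal B_T(z)=\sqrt{W_Tz}\,\log(2+z)+\varrho\,W_T\log^2(2d).
$$

**Theorem 1.** *Under the protocol of Section 2.1, Algorithm 2 satisfies, for every $T\ge1$ and every fixed $u\in\mathcal K$,*

$$
\mathbb E R_T(u)\le c\,\mathcal B_T\Big(\mathbb E\sum_{t=1}^T|f_t(x_t)|\Big),\tag{1}
$$

*where $c$ is a universal constant. If the losses are nonnegative, then*

$$
\mathbb E R_T(u)\le c\,\mathcal B_T\big(\mathbb E L_T(u)\big).\tag{2}
$$

Since $W_T\le d^4$, the bound (2) does not grow with the horizon. If the losses have a common zero, the expected total loss of an infinite run is $O(\varrho d^4\log^2(2d))$. Since also $W_T\le d^3\log(2dT)$, the same run has regret $\widetilde O(d^{3/2}\sqrt{L}+\varrho d^3)$ against a comparator of loss $L$.

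**Method.** The learner plays in an ellipsoid and accumulates a matrix $M$ that estimates the correlation between its perturbations and the subgradients. The analysis has three ingredients.

1. The gaps between the losses and their tangent planes pay for a *norm* of the comparator defined by $M$ (Lemma 4). This holds at every distance from the ellipsoid, so the comparator need not stay in a trusted region.
2. A vector $m$ records the displacement of the center. When $m$ becomes long, the learner has gained enough against every comparator to discard its state at no cost.
3. The thin axes of the ellipsoid shrink faster than $M^{-1}$, which makes the total cost of exploration finite. To control the resulting variance, we clip each observation at a different level along each axis. Lipschitz continuity makes the bias negligible.

**Applications.** With two values per round, we obtain (2) with $\Delta_T(u)$ in place of $L_T(u)$, for losses of any sign (Corollary 7). This is impossible with one value per round (Appendix A). For a fixed function with an unknown minimum value, we bound the regret in terms of the total magnitude of the noise (Corollary 8).

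**What remains open.** We do not determine the optimal powers of $d$. Appendix A gives the lower bound $\Omega(d^2+d\sqrt L)$ on the ball, so the dependence on $L$ is optimal up to a logarithm. It also shows that losing the subgradients raises the regret at $L=0$ from order $\sqrt d$ to at least order $d^2$. Our upper bounds hold in expectation for a fixed comparator. They cover the best decision in hindsight when the losses are chosen before play.

### 1.2 Related Work

Flaxman et al. (2005) estimated gradients from one value on a sphere. Regret of order $\mathrm{poly}(d)\sqrt T$, up to logarithms, was later obtained by Bubeck et al. (2021), Lattimore (2020) and Fokkema et al. (2024), among others. Bakhtiari et al. (2026) reached $\widetilde O(d^{3/2}\sqrt T)$ for bounded convex losses, and He and Zhang (2026) study efficient algorithms on general bodies. Rajaraman and Han (2026) proved a lower bound of order $d^{4/3}\sqrt T$ for noisy feedback. These results concern the worst case over loss sequences.

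Small-loss bounds under bandit feedback are known for finitely many arms (Allenberg et al., 2006) and for linear losses (Ito et al., 2020; Lee et al., 2020). Yu et al. (2026) obtain them under smoothness assumptions. We know of no earlier small-loss bound for general nonsmooth BCO, even with factors of $\log T$. Table 1 compares the closest results.

**Table 1.** Regret on the unit ball. The notation $\widetilde O$ hides logarithms of $d$ and $T$.

| Losses | Feedback | Regret |
|---|---|---|
| Smooth, nonnegative (Srebro et al., 2010) | Gradient | $O(1+\sqrt L)$ |
| Convex (Sakaue, 2026) | Subgradient | $O(\sqrt d+d^{1/4}\sqrt\Delta)$ |
| Linear (Ito et al., 2020) | One value | $\widetilde O(d\sqrt L+\mathrm{poly}(d))$ |
| Convex (Bakhtiari et al., 2026) | One value | $\widetilde O(d^{3/2}\sqrt T)$ |
| Convex (Theorem 1) | One value | $\widetilde O(d^{3/2}\sqrt L+d^3)$ |
| Convex (Theorem 1) | One value | $O(d^2\sqrt L\log(2+L)+d^4\log^2(2d))$ |

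Several of our tools come from earlier work.

- Curvature estimates built from loss values appear in Suggala et al. (2021) and Lattimore and György (2023). Like Bakhtiari et al. (2026), we estimate derivatives of the smoothed loss itself.
- The extension in Section 2.2 is adapted from Fokkema et al. (2024).
- Restarting after negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2021). Our trigger follows the idea of Gupta et al. (2026) and Sakaue (2026) that a large displacement pays for discarding curvature.
- Those two papers and Cai et al. (2026) use bounded spectral potentials to remove $\log T$.
- Reweighting tangent planes is the idea behind the accuracy certificates of Nemirovski et al. (2010).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\lesssim$ hides a universal constant.

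Let $\mathbb E_\bullet$ and $\mathbb E_\circ$ denote expectation over $\xi$ uniform on $\sqrt d\,\mathbb B$ and on its boundary, respectively. For Lipschitz $\psi$, the divergence theorem gives

$$
\mathbb E_\bullet\nabla\psi=\mathbb E_\circ[\psi\,\xi],\qquad
\mathbb E_\bullet[\xi\nabla\psi^\top]=\mathbb E_\circ[\psi\,\xi\xi^\top]-\mathbb E_\bullet[\psi]\,I.\tag{3}
$$

Under both laws, the standard bound on spherical caps gives $\Pr(|\langle e,\xi\rangle|>t)\le2\exp(-t^2/2)$ for every unit vector $e$.

### 2.1 Bandit Protocol

We assume that $\varrho^{-1}\mathbb B\subseteq\mathcal K\subseteq\mathbb B$ for a known $\varrho\in[1,d]$. By John's theorem, every convex body has affine coordinates with this property.

Each loss $f_t\colon\mathcal K\to[-1,1]$ is convex. At every point of $\mathcal K$, it has a subgradient $g$ such that

$$
|\langle g,x-x'\rangle|\le1\qquad(x,x'\in\mathcal K).\tag{4}
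$$

This condition is affine invariant. It holds for $G$-Lipschitz losses after division by $G\operatorname{diam}(\mathcal K)$.

In round $t$, the environment first chooses $f_t$. The choice may be random and may depend on the whole past, including the learner's earlier random draws. The learner then draws $x_t\in\mathcal K$ with fresh randomness and observes $f_t(x_t)$. We write $\mathbb E_t$ for expectation conditional on the past and on $f_t$.

### 2.2 Extension beyond the Domain

For $x\in\mathbb R^d$, define

$$
p(x)=\min\{\lambda\ge1:x\in\lambda\mathcal K\},\qquad
h_t(x)=p(x)\big(f_t(x/p(x))+2\big)-2 .
$$

Playing $x/p(x)\in\mathcal K$ reveals $h_t(x)$.

**Lemma 2.** *The function $h_t$ is convex and $4\varrho$-Lipschitz, and it equals $f_t$ on $\mathcal K$. With $\bar x=x/p(x)$, it satisfies*

$$
h_t(x)\ge f_t(\bar x)+p(x)-1,\qquad |h_t(x)|\le|f_t(\bar x)|+3(p(x)-1).\tag{5}
$$

*Proof.* On $\mathcal K$, the function $f_t$ is the supremum of its tangent functions $c_0+\langle g,\cdot\rangle$ with $g$ satisfying (4). These have $|g|\le\varrho$ and $-2\le c_0\le1$. Hence $h_t+2$ is the supremum of the functions $(c_0+2)p+\langle g,\cdot\rangle$. Each of them is convex and $4\varrho$-Lipschitz, because $p$ is convex and $\varrho$-Lipschitz. The other claims follow from the identity $h_t(x)=f_t(\bar x)+(p(x)-1)(f_t(\bar x)+2)$. ∎

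## 3 Clipped Curvature Updates with a Known Budget

We first construct a learner that runs until the total size of its observations reaches a budget $V\ge50\varrho^2d^2$. It also takes a pair $(s,H)$ of one of two kinds:

$$
s=\sqrt d,\ \ H=\infty,\qquad\text{or}\qquad s=\sqrt{50\log H}<\sqrt d,\ \ 2d\le H<\infty.\tag{6}
$$

The first kind gives horizon independence, and the second gives the better power of $d$. We read $1/\infty$ as $0$ and set

$$
\beta=100\sqrt{dV},\qquad r=10^4d^2V,\qquad b=200\,ds\beta\log r .\tag{7}
$$

**Theorem 3.** *Let $\tau$ be the smaller of a fixed integer and the round in which Algorithm 1 stops. For every $u\in\mathcal K$, the observations $Y_t$ of Algorithm 1 satisfy*

$$
\mathbb E\sum_{t=1}^{\tau}\Big(Y_t-f_t(u)-\frac1H\Big)\le b\lesssim d^{3/2}s\sqrt V\log V .
$$

The proof occupies Sections 3.1–3.4.

### 3.1 Sampling and Update

The state consists of a center $\mu\in\mathcal K$, a vector $m\in\mathbb R^d$ and an invertible matrix $M$, which need not be symmetric. The *initial state* is $(\mu,m,M)=(0,0,ds\beta I)$. From $M$, define

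$$
D=\big(I+MM^\top/r^2\big)^{-1/4},\qquad S=\beta M^{-1}D .
$$

The matrix $S$ gives the shape of the sampling ellipsoid. A singular value $\sigma$ of $M$ corresponds to the singular value $\beta\sigma^{-1}(1+\sigma^2/r^2)^{-1/4}$ of $S$.

For $Y\in\mathbb R$, the *clipped observation* $C(Y)$ is a symmetric matrix. On the eigenspace of $D$ with eigenvalue $\delta$, it acts as multiplication by

$$
c_\delta(Y)=\begin{cases}Y,&\delta^2>1/2,\\ \max\{-\delta^2,\min\{Y,\delta^2\}\},&\delta^2\le1/2.\end{cases}
$$

**Algorithm 1: Learner with a Known Budget.** Start from the initial state and repeat the following steps.

1. Draw a fair bit $J$. Draw $\xi$ uniformly from the boundary of $\sqrt d\,\mathbb B$ if $J=1$, and from $\sqrt d\,\mathbb B$ if $J=0$.
2. Put $X_t=\mu+S\xi$ and play $x_t=X_t/p(X_t)$. Compute $Y_t=h_t(X_t)$ and $v_t=|Y_t|+Y_t^2+1/H$.
3. With $C=C(Y_t)$ and $Z=2J\xi\xi^\top-2(1-J)I$, compute

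$$
g=\frac{2J}{\beta}D^{-1}C\xi,\qquad
\Gamma=\frac{ZCD^{-1}}{3s\beta},\qquad
q=(I+\Gamma)^{-\top}(g-\Gamma^\top m).
$$

4. Set $M'=(I+\Gamma)M$ and

$$
\mu'=\arg\min_{x\in\mathcal K}\Big\{\langle q,M'(x-\mu)\rangle+\frac{|M'(x-\mu)|^2}{2b}\Big\},\qquad
m'=m-\frac{M'(\mu'-\mu)}b .
$$

5. If $|m'|>1/2$, return to the initial state. Otherwise, adopt $(\mu',m',M')$ as the state. In that case, add to all singular values of $M$ the least common amount $\lambda\ge0$ for which $\|S\|_*\le1/s$.
6. Stop if $v_1+\dots+v_t\ge V$. Returning to the initial state does not reset this sum.

Every round therefore begins with $\mu\in\mathcal K$, $|m|\le1/2$ and $\|S\|_*\le1/s$. Lemma 5(i) below shows that $M$ stays invertible.

### 3.2 Potential and One-Round Properties

Fix $u\in\mathcal K$. For a state $(\mu,m,M)$, define

$$
y=M(u-\mu),\qquad w=y-bm,\qquad N=\sqrt{|w|^2+(b/48)^2},
$$

$$
\Lambda=\langle m,w\rangle+\frac b2|m|^2,\qquad
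\Phi=\beta\sum_{i=1}^d\int_{\sigma_i(M)}^\infty\Big(1+\frac{\sigma^2}{r^2}\Big)^{-1/4}\frac{d\sigma}\sigma .
$$

These integrals converge, which is why the final bound does not involve $T$. Let $\alpha=3-V^{-1}\sum_{j<t}v_j$. The *potential* at the start of round $t$ is

$$
\Psi=\alpha N+\Lambda+9s\Phi .
$$

At the start of a round, we have $2<\alpha\le3$ and

$$
|y|\le|w|+b/2\le25N .\tag{8}
$$

Within a round, we omit the index $t$ and use primes for the values after Step 4. In particular, $\alpha'=\alpha-v/V$.

The first lemma strengthens the tangent inequality by the term $-\langle e,Az\rangle$. This term will pay for the growth of $N$.

**Lemma 4.** *Let $\varphi\colon\mathbb R^d\to\mathbb R$ be convex and Lipschitz. Put $a=\mathbb E_\bullet\nabla\varphi$, $A=\mathbb E_\bullet[\xi\nabla\varphi^\top]$, and*

$$
B_z(\xi)=\varphi(z)-\varphi(\xi)-\langle\nabla\varphi(\xi),z-\xi\rangle\ge0 .
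$$

*For all $z,e\in\mathbb R^d$, we have*

$$
\frac{\mathbb E_\bullet\varphi+\mathbb E_\circ\varphi}2-\varphi(z)
\le3\operatorname{tr}A-\langle a,z\rangle-\langle e,Az\rangle+\mathcal E,
$$

*where $\mathcal E=\mathbb E_\bullet\big[(|\langle e,\xi\rangle|-1)_+(B_z+B_0)\big]$.*

*Proof.* Taking expectations in the definition of $B_z$ gives

$$
\mathbb E_\bullet\varphi-\varphi(z)=\operatorname{tr}A-\langle a,z\rangle-\mathbb E_\bullet B_z .\tag{9}
$$

At $z=0$, this and Jensen's inequality give $0\le\mathbb E_\bullet B_0\le\operatorname{tr}A$. The difference $B_0-B_z$ equals $\langle\nabla\varphi,z\rangle$ plus a constant. Since $\mathbb E_\bullet\xi=0$, we obtain

$$
\langle e,Az\rangle=\mathbb E_\bullet[\langle e,\xi\rangle(B_0-B_z)]\le\operatorname{tr}A+\mathbb E_\bullet B_z+\mathcal E .
$$

Use this to eliminate $\mathbb E_\bullet B_z$ from (9). Finally, taking traces in (3) gives $\mathbb E_\circ\varphi-\mathbb E_\bullet\varphi=(\operatorname{tr}A)/d\le\operatorname{tr}A$. ∎

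The next lemma holds for every outcome of the random draw.

**Lemma 5.** *Every round of Algorithm 1 has the following properties.*

*(i) We have $|X-\mu|\le\sqrt d$, $v\le50\varrho^2d\le V/d$, $\alpha'\ge1$ and $|m'|\le1$. Moreover,*

$$
\|CD^{-1}\|^2\le2v,\qquad |g|^2\le\frac{8dv}{\beta^2},\qquad
\|\Gamma\|_F^2\le\frac{d^2v}{s^2\beta^2}\le10^{-4}.
$$

*(ii) We have $w'=w+\Gamma y$ and $\Lambda'-\Lambda\le\langle g,y\rangle+b|q|^2/2$.*

*(iii) We have $9s(\Phi'-\Phi)\le-3\operatorname{tr}(ZC)+14s\beta\|\Gamma\|_F^2$.*

*(iv) The potential is nonnegative, and it is at most $b/8$ in the initial state. Step 5 does not increase it.*

The last lemma controls the variances and the clipping bias. Write $\bar v=\mathbb E_tv$ and $p_0=1/(50d^4H)$.

**Lemma 6.** *Every round of Algorithm 1 has the following properties.*

*(i) The conditional probability that $|X-\mu|>1$ is at most $p_0$.*

*(ii) We have $\mathbb E_t|\Gamma y|^2\le2d\bar v|y|^2/\beta^2$ and $\mathbb E_t|q|^2\le21d\bar v/\beta^2$.*

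*(iii) We have*

$$
\mathbb E_tY-f_t(u)\le
\mathbb E_t\Big[3\operatorname{tr}(ZC)-\langle g,y\rangle-\frac{\alpha\langle w,\Gamma y\rangle}N\Big]+\frac{N\bar v}{4V}+\frac1H .
$$

Lemmas 5 and 6 are proved in Section 3.4.

### 3.3 Regret Guarantee via Cancellation

*Proof of Theorem 3.* Each term in the brackets of Lemma 6(iii) is matched by one part of the potential. By Lemma 5(i), Lemma 5(iii) and (7),

$$
3\operatorname{tr}(ZC)\le9s(\Phi-\Phi')+\frac{14d\beta v}{10^4sV}\le9s(\Phi-\Phi')+\frac{bv}{10^4V}.\tag{10}
$$

By Lemma 5(ii) and Lemma 6(ii),

$$
-\mathbb E_t\langle g,y\rangle\le\Lambda-\mathbb E_t\Lambda'+\frac{11b\bar v}{10^4V}.\tag{11}
$$

For the third term, $w'=w+\Gamma y$ and concavity of the square root give

$$
N'\le N+\frac{\langle w,\Gamma y\rangle}N+\frac{|\Gamma y|^2}{2N}.
$$

By (8) and $\|\Gamma\|\le1/100$, we also have $N'\ge N-|\Gamma y|\ge N/2$. Since $\alpha'N'=\alpha N'-vN'/V$ and $\alpha\le3$, it follows that

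$$
-\frac{\alpha\langle w,\Gamma y\rangle}N\le\alpha N-\alpha'N'+\frac{3|\Gamma y|^2}{2N}-\frac{Nv}{2V}.\tag{12}
$$

Lemma 6(ii) and (8) give

$$
\mathbb E_t\frac{3|\Gamma y|^2}{2N}\le\frac{3\cdot625\,N\bar v}{10^4V}\le\frac{N\bar v}{4V}.
$$

Thus the last term of (12) cancels both this variance and the bias $N\bar v/(4V)$ in Lemma 6(iii). No upper bound on $N$ is needed. Combining (10)–(12), we obtain

$$
\mathbb E_tY-f_t(u)-\frac1H\le\Psi-\mathbb E_t\Psi'+\frac{b\bar v}{100V}.
$$

The event $\{t\le\tau\}$ is determined before round $t$, so we may sum this inequality up to $\tau$ and take expectations. By Lemma 5(iv), the potential differences sum to at most $b/8$. By the stopping rule and Lemma 5(i), we have $\sum_{t\le\tau}v_t\le2V$. The total is at most $b/8+b/50\le b$. Finally, $V\ge50d^2$ gives $\log r\lesssim\log V$. ∎

### 3.4 Proofs of the One-Round Properties

*Proof of Lemma 5.* **(i)** We have $|X-\mu|\le\|S\|_*\sqrt d\le\sqrt d$, so $p(X)\le2\varrho\sqrt d$. By (5), $|Y|\le6\varrho\sqrt d$. This gives the bounds on $v$ and $\alpha'$.

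If $\delta^2>1/2$, then $c_\delta(Y)^2/\delta^2\le2Y^2$. Otherwise, $c_\delta(Y)^2/\delta^2\le|Y|$. Hence $\|CD^{-1}\|^2\le2v$. The bounds on $g$ and $\Gamma$ follow from $|\xi|^2\le d$, $\|Z\|_F\le2d$ and $dv\le V$. They imply

$$
|q|\le\frac{|g|+|\Gamma^\top m|}{0.99}\le\frac12 .\tag{13}
$$

Put $\eta=m'-m$. The optimality condition for $\mu'$ is

$$
\langle q-\eta,M'(x-\mu')\rangle\ge0\qquad(x\in\mathcal K).\tag{14}
$$

At $x=\mu$, it gives $\langle q-\eta,\eta\rangle\ge0$. Thus $|\eta|\le|q|$ and $|m'|\le1$.

**(ii)** Let $y^+=(I+\Gamma)y$. Then $y'=y^++b\eta$, so $w'=y^+-bm=w+\Gamma y$. Expanding $\Lambda'$ gives

$$
\Lambda'-\Lambda=\langle\eta,y^+\rangle+\langle m,\Gamma y\rangle+\frac b2|\eta|^2 .
$$

At $x=u$, condition (14) reads $\langle q-\eta,y^++b\eta\rangle\ge0$. Therefore

$$
\Lambda'-\Lambda\le\langle q,y^+\rangle+\langle m,\Gamma y\rangle+b\langle q,\eta\rangle-\frac b2|\eta|^2 .
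$$

The first two terms sum to $\langle g,y\rangle$ by the definition of $q$. The last two sum to at most $b|q|^2/2$.

**(iii)** Put $Q=M^\top M$. We can write $\Phi=\frac\beta2(\operatorname{tr}\chi(Q)-\log\det Q)$ for a scalar function $\chi$ with derivative

$$
\dot\chi(x)=\frac{1-(1+x/r^2)^{-1/4}}x .
$$

The numerator is concave and vanishes at zero, so $\dot\chi$ is decreasing. Thus $\chi$ is concave, and so is $\operatorname{tr}\chi$ on positive definite matrices. We have $M\dot\chi(Q)M^\top=I-D$ and $Q'-Q=M^\top(\Gamma+\Gamma^\top+\Gamma^\top\Gamma)M$. Since $0\preceq I-D\preceq I$, concavity yields

$$
\operatorname{tr}\chi(Q')-\operatorname{tr}\chi(Q)\le2\operatorname{tr}((I-D)\Gamma)+\|\Gamma\|_F^2 .
$$

For $k\ge2$, we have $|\operatorname{tr}\Gamma^k|\le\|\Gamma\|_F^2\|\Gamma\|^{k-2}$. The power series of the logarithm then gives

$$
\log\det Q'-\log\det Q=2\log\det(I+\Gamma)\ge2\operatorname{tr}\Gamma-2\|\Gamma\|_F^2 .
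$$

Hence $\Phi'-\Phi\le-\beta\operatorname{tr}(D\Gamma)+\frac32\beta\|\Gamma\|_F^2$. Multiply by $9s$ and use $3s\beta\operatorname{tr}(D\Gamma)=\operatorname{tr}(ZC)$.

**(iv)** Whenever $|m|\le1\le\alpha$, we have $\alpha N+\langle m,w\rangle\ge0$. Together with $\Phi\ge0$, this gives

$$
\Psi\ge b|m|^2/2 .\tag{15}
$$

In the initial state, $\Lambda=0$ and $N\le ds\beta+b/48$. Since $1\le ds\beta\le r$, splitting the integrals at $r$ gives $\Phi\le d\beta(\log r+2)$. Using $\log r\ge9$, we obtain, for every $\alpha\le3$,

$$
\Psi\le\frac b{16}+ds\beta(21+9\log r)\le\frac b8 .
$$

If $|m'|>1/2$, then $\Psi'>b/8$ by (15). Returning to the initial state therefore lowers the potential.

Otherwise, Step 5 adds $\lambda U$ to $M$, where $U$ is the orthogonal factor in its polar decomposition. This changes $w$ by at most $2\lambda$, so $\alpha N+\Lambda$ increases by at most $8\lambda$. As the singular values rise, $\Phi$ decreases at rate $\|S\|_*$. This rate is at least $1/s$ by the minimality of $\lambda$. Hence $9s\Phi$ decreases by at least $9\lambda$. ∎

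*Proof of Lemma 6.* As $Y$ ranges over $\mathbb R$, the set of clipped eigenspaces takes at most $d+1$ values. For each of these, $C(Y)D^{-1}y$ is a linear combination of two fixed vectors. Thus $C(Y)D^{-1}y$ lies in one of at most $d+1$ subspaces of dimension at most two, all determined before the draw.

Add to this list the lines spanned by $w$, by $m$, and by each of the $d$ right singular vectors of $S$. Let $\mathcal G$ be the event that the projection of $\xi$ on every listed subspace has norm at most $s$. If $s=\sqrt d$, then $\mathcal G$ always holds. Otherwise, apply the cap bound at level $s/\sqrt2$ to at most $3d+4$ basis vectors. Under either law of $\xi$, this gives

$$
\Pr(\mathcal G^c)\le14d\exp(-s^2/4)=14dH^{-25/2}\le p_0,
$$

where the last step uses $H\ge2d$.

**(i)** On $\mathcal G$, we have $|S\xi|\le s\|S\|_*\le1$.

**(ii)** On $\mathcal G$, the bound $|Zx|\le2s\sqrt d\,|x|$ holds for $x=CD^{-1}y$ and for $x=m$. With $\|CD^{-1}\|^2\le2v$, it gives

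$$
|\Gamma y|^2\le dv|y|^2/\beta^2,\qquad|\Gamma^\top m|^2\le dv/\beta^2 .
$$

Outside $\mathcal G$, these bounds hold with an extra factor $d$. Lemma 5(i) gives $d\,\mathbb E_t[v\mathbf 1_{\mathcal G^c}]\le50d^4p_0=1/H\le\bar v$. Hence both bounds hold in expectation with $2\bar v$ in place of $v$. By (13) and the bound on $|g|^2$,

$$
\mathbb E_t|q|^2\le\frac{2(8+2)}{0.99^2}\cdot\frac{d\bar v}{\beta^2}\le\frac{21d\bar v}{\beta^2}.
$$

**(iii)** Apply Lemma 4 with

$$
\varphi(\xi)=h_t(\mu+S\xi),\qquad z=S^{-1}(u-\mu)=\frac{D^{-1}y}\beta,\qquad e=\frac{\alpha w}{3sN}.
$$

We have $|\langle e,\xi\rangle|\le1$ on $\mathcal G$, and $|\langle e,\xi\rangle|\le\sqrt d$ always. Since $h_t$ is $4d$-Lipschitz,

$$
B_z+B_0\le8d\big(|u-X|+|\mu-X|\big)\le32d^{3/2}.
$$

Thus $\mathcal E\le32d^2p_0\le1/H$, and Lemma 4 gives

$$
\mathbb E_tY-f_t(u)\le3\operatorname{tr}A-\langle a,z\rangle-\langle e,Az\rangle+1/H .\tag{16}
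$$

It remains to compare these terms with their clipped estimates. Let $\Pi(\xi)$ be the orthogonal projection onto the eigenspaces of $D$ with $\delta^2\le\min\{1/2,|\varphi(\xi)|\}$. Almost everywhere, the gradient of $c_\delta\circ\varphi$ is zero when this inequality holds and equals $\nabla\varphi$ otherwise. Apply (3) to $c_\delta\circ\varphi$ along each eigenvector of $D$. This gives

$$
\mathbb E_t[2JC\xi]=\mathbb E_\bullet[(I-\Pi)\nabla\varphi],\qquad
\mathbb E_t[ZC]=\mathbb E_\bullet[\xi\nabla\varphi^\top(I-\Pi)].
$$

Define $n(\xi)=\Pi M^{-\top}\nabla h_t(\mu+S\xi)$. Since $S^\top=\beta DM^{-\top}$, we have $\Pi\nabla\varphi=\beta Dn$. Therefore

$$
\begin{aligned}
\mathbb E_t\langle g,y\rangle&=\langle a,z\rangle-\mathbb E_\bullet\langle n,y\rangle,\\
\mathbb E_t[\alpha\langle w,\Gamma y\rangle/N]&=\langle e,Az\rangle-\mathbb E_\bullet[\langle e,\xi\rangle\langle n,y\rangle],\\
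\mathbb E_t\operatorname{tr}(ZC)&=\operatorname{tr}A-\beta\,\mathbb E_\bullet\langle Dn,\xi\rangle .
\end{aligned}\tag{17}
$$

On an eigenspace in the range of $\Pi$, the corresponding singular value $\sigma$ of $M$ satisfies $\sigma^2/r^2=\delta^{-4}-1\ge\frac34\delta^{-4}$. Hence $1/\sigma\le2\delta^2/r\le2|\varphi(\xi)|/r$. It follows that $|n|\le8d|\varphi|/r$. Since the ball is sampled with probability $1/2$, we get $\mathbb E_\bullet|n|\le16d\bar v/r$.

By (8) and $3\beta\sqrt d\le b/48\le N$, the error made by substituting (17) into (16) is at most

$$
\big((1+\sqrt d)|y|+3\beta\sqrt d\big)\,\mathbb E_\bullet|n|
\le51\sqrt d\,N\cdot\frac{16d\bar v}{10^4d^2V}\le\frac{N\bar v}{4V}.
$$

This proves (iii). ∎

### 3.5 Computational Cost

The state consists of $O(d^2)$ real numbers. A round uses $O(d^3)$ arithmetic operations, one singular value decomposition and one evaluation of $p$. It also solves one monotone scalar equation for $\lambda$ and computes one projection onto $\mathcal K$ in the norm $|M'\cdot|$. We assume that these operations are exact and that the coordinates of Section 2.1 are supplied. The operation count does not grow with $t$.

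## 4 Adaptation to Unknown Comparator Loss and Horizon

We remove the parameters by two nested doubling schemes.

**Algorithm 2: Parameter-Free Learner.** For $k=0,1,\dots$, run the following *block*.

1. Put $H_k=(2d)^{2^k}$. If $50\log H_k<d$, let $(s,H)=(\sqrt{50\log H_k},H_k)$. Otherwise, let $(s,H)=(\sqrt d,\infty)$.
2. Run Algorithm 1 with the successive budgets $V_j=4^j\cdot50\varrho^2d^2$, for $j=0,1,\dots$. Each run starts when the preceding one stops.
3. End the block after $H$ rounds.

*Proof of Theorem 1.*

**One block.** Consider a fixed number of initial rounds of a block, at most $H$. All sums in this paragraph range over those rounds. Put

$$
R=\mathbb E\sum_t\big(f_t(x_t)-f_t(u)\big),\qquad
F=\mathbb E\sum_t|f_t(x_t)|,\qquad
P=\mathbb E\sum_t\big(p(X_t)-1\big).
$$

Let $U=V_0+\sum_tv_t$, $\omega=d^{3/2}s$ and $\gamma(x)=\sqrt x\log x$. The function $\gamma$ is increasing and concave on $[1,\infty)$.

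Every run that starts has $V_j\le4U$. Apply Theorem 3 conditionally on the history at the start of each run, and sum the geometrically increasing bounds. With (5) and Jensen's inequality, this gives

$$
R+P\le\mathbb E\sum_t\big(Y_t-f_t(u)\big)\lesssim1+\omega\,\gamma(\mathbb EU).\tag{18}
$$

When $|X_t-\mu|\le1$, we have $p(X_t)\le2\varrho$. In that case, (5) gives

$$
v_t\le3|f_t(x_t)|+39\varrho\,(p(X_t)-1)+1/H .
$$

By Lemmas 5(i) and 6(i), the complementary event adds at most $1/H$ to $\mathbb E_tv_t$. Hence $\mathbb EU\le V_0+2+3F+39\varrho P$. Substituting into (18) gives

$$
R\le c_1\omega\big(\gamma(V_0)+\gamma(2+F)+\gamma(2+\varrho P)\big)-P
$$

for a universal constant $c_1$.

Since $\omega\le d^2$ and $\varrho\le d$, the supremum of $c_1\omega\gamma(2+\varrho P)-P$ over $P\ge0$ is $O(\varrho\omega^2\log^2(2d))$. The term $\omega\gamma(V_0)$ obeys the same bound. We conclude that

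$$
R\lesssim\omega\sqrt F\log(2+F)+\varrho\,\omega^2\log^2(2d).\tag{19}
$$

**All blocks.** Block $k\ge1$ starts by round $T$ only if $H_{k-1}\le T$. Thus every block that has started satisfies $s^2\le\min\{d,100\log(2dT)\}$, and hence $\omega^2\lesssim W_T$. The values of $s^2$ double from one finite block to the next, and there is only one infinite block. Summing (19) over the blocks proves (1).

**Nonnegative losses.** Now let $R=\mathbb ER_T(u)$ and $F=\mathbb E\sum_{t\le T}|f_t(x_t)|$. For every $z\ge0$, we claim that

$$
F\le2(R+z)\quad\Longrightarrow\quad R\lesssim\mathcal B_T(z).\tag{20}
$$

If $R\le z$, then $F\le4z$, and (1) gives the claim. Otherwise, $F\le4R$, so $R\le c\,\mathcal B_T(4R)$. Since $W_T\le d^4$, this forces $R\lesssim\varrho W_T\log^2(2d)$, which proves (20).

For nonnegative losses, $F=R+\mathbb EL_T(u)\ge0$. Applying (20) with $z=\mathbb EL_T(u)$ proves (2). ∎

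## 5 Applications

The bound (1) allows losses of either sign. We may therefore subtract from each loss a baseline that is determined before $x_t$ is drawn.

### 5.1 Two-Point Feedback

Suppose that the learner observes $f_t$ at two points in each round. We retain (4) and drop the bound on $|f_t|$.

After $f_t$ is chosen, draw $x_t'$ from the current sampling distribution of Algorithm 2 and observe $f_t(x_t')$. Then run one round of Algorithm 2, with an independent draw $x_t$, on the loss $f_t-f_t(x_t')$.

**Corollary 7.** *For every $T\ge1$ and every fixed $u\in\mathcal K$, the expected regret at either sequence of points is $O(\mathcal B_T(\mathbb E\Delta_T(u)))$.*

*Proof.* By (4), the loss $f_t-f_t(x_t')$ takes values in $[-1,1]$, so it follows the protocol of Section 2.1. Subtracting a constant does not change the regret. The points $x_t$ and $x_t'$ have the same conditional law, so the two sequences have the same expected regret. For the same reason,

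$$
\mathbb E\sum_{t=1}^T|f_t(x_t)-f_t(x_t')|
\le2\,\mathbb E\sum_{t=1}^T\Big(f_t(x_t)-\min_{\mathcal K}f_t\Big)
=2\big(\mathbb ER_T(u)+\mathbb E\Delta_T(u)\big).
$$

Now apply (20). ∎

Thus the horizon-independent bound of Sakaue (2026) on $R_T(u)$ has a counterpart in expectation that uses no subgradients. The price is a polynomial factor in $d$ and a logarithm of $\Delta_T(u)$.

### 5.2 A Fixed Function with Noisy Values

Let $f$ be a fixed convex function satisfying (4), with an unknown minimum value. In round $t$, the learner observes only $f(x_t)+\varepsilon_t$. The sequence $\varepsilon_t\in[-1,1]$ is independent of the learner's randomness. It need not be centered or independent across rounds.

**Corollary 8.** *There is a learner that, for every $T\ge1$, satisfies*

$$
\mathbb E\sum_{t=1}^T\Big(f(x_t)-\min_{\mathcal K}f\Big)\lesssim\mathcal B_T\Big(\mathbb E\sum_{t=1}^T|\varepsilon_t|\Big).
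$$

*Proof.* Use rounds $2j-1$ and $2j$ for the two draws of Section 5.1, and give Algorithm 2 the loss

$$
\widetilde f_j(x)=\tfrac13\big(f(x)+\varepsilon_{2j}-f(x_{2j-1})-\varepsilon_{2j-1}\big)\in[-1,1].
$$

Let $R$ be its expected regret against a minimizer of $f$ over the completed pairs. The expected regret in the corresponding original rounds is $6R$. As in Corollary 7,

$$
\mathbb E\sum_j|\widetilde f_j(x_{2j})|\le2R+\tfrac13\,\mathbb E\sum_{t=1}^T|\varepsilon_t| .
$$

Apply (20). An unpaired last round adds at most one. ∎

In particular, exact function values suffice to keep the expected sum of *all* optimality gaps at $O(\varrho d^4\log^2(2d))$, including the gaps at every exploratory query.

## Appendix A: Lower Bounds

**Proposition 9.** *Let $\mathcal K=\mathbb B$, with $d$ larger than a universal constant. For every learner and every $L\ge0$, there are a horizon $T$, a comparator $u$ and a fixed sequence of convex losses in $[0,1]$ satisfying (4), such that*

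$$
L_T(u)\le L\qquad\text{and}\qquad\mathbb ER_T(u)\gtrsim d^2+d\sqrt L .
$$

The term $d\sqrt L$ is the familiar rate for linear bandits (Dani et al., 2008). One standard information argument gives both terms.

*Proof.* It suffices to treat deterministic learners and random instances. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\nu(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. The derivative of $\sqrt\nu$ has squared $L^2$ norm $\pi^2$, so

$$
\int\big(\sqrt{\nu(x)}-\sqrt{\nu(x-a)}\big)^2dx\le\pi^2a^2 .
$$

**Information bound.** Suppose that the observations are $\theta(\langle u,x_t\rangle)+\zeta_t$, where $\theta$ is $\lambda$-Lipschitz and $T\lambda^2\le d^2/16000$. Let $\mathcal H$ denote the history.

A binary input with output densities $\nu_0,\nu_1$ has mutual information at most $2\int(\sqrt{\nu_0}-\sqrt{\nu_1})^2$, whatever its prior. This follows by bounding relative entropy by the $\chi^2$ divergence. Independence of the coordinates of $u$ and the chain rule therefore give

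$$
I(u;\mathcal H)\le\sum_{i=1}^dI(u_i;\mathcal H\mid u_{-i})
\le\sum_{i,t}\frac{8\pi^2\lambda^2\,\mathbb Ex_{t,i}^2}d\le\frac d{200}.
$$

For fixed $x\in\mathbb B$, Hoeffding's inequality gives $\Pr(\langle u,x\rangle>1/4)\le\exp(-d/32)$. Let $\mathcal T$ be any fixed set of at most $d^2$ rounds. Fano's inequality gives, for large $d$,

$$
\Pr\big(\langle u,x_t\rangle>1/4\text{ for some }t\in\mathcal T\big)\le\frac{d/200+\log2}{d/32-2\log d}\le\frac12 .\tag{21}
$$

**Losses with a common zero.** Take

$$
f_t(x)=\tfrac12\exp(\zeta_t-\tfrac12)\big(\tfrac12-\langle u,x\rangle\big)_+ ,
$$

so that $L_T(u)=0$. Before the first round with $\langle u,x_t\rangle>1/4$, the feedback is equivalent to the model above with $\theta(a)=\log\max\{1/2-a,1/4\}$ and $\lambda=4$. The index of that round therefore has the same law in both models.

Take $T=\lfloor d^2/256000\rfloor$. By (21), with probability at least $1/2$ no such round occurs. On that event, every round costs at least $\exp(-1)/8$. Hence $\mathbb ER_T(u)\gtrsim d^2$.

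**Positive comparator loss.** It remains to treat $L\ge d^2$. Take $T=\lfloor L\rfloor$, $\lambda=d/(200\sqrt T)$ and

$$
f_t(x)=\tfrac12\big(1+\zeta_t-\lambda\langle u,x\rangle\big).
$$

Then $L_T(u)\le L$. Applying (21) to each round separately gives $\mathbb ER_T(u)\ge3\lambda T/16\gtrsim d\sqrt L$. ∎

In the last construction, $u$ minimizes every loss. Thus $\Delta_T(u)=0$ while the regret is of order at least $d\sqrt T$. The second observation in Corollary 7 is therefore necessary.
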